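# The exact order of Newton-type methods for bang-singular control problems with invariant terminal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** For semilinear problems with bang-singular-bang control, Felgenhauer proved that the Josephy–Newton method converges with order 3/2, and she proposed an inexact version for general control-affine systems. We study these methods when the last bang arc is absent. Suppose that the extremal is strictly bang-singular, the terminal cost is a first integral of the control field, and the Goh-transformed second variation is coercive in $L_2$. Then both methods, as well as SQP, converge locally with R-order at least $\lambda=(1+\sqrt{17})/4\approx1.28$. If the cost is $C^3$ and one explicit third derivative is nonzero, the order is exactly $\lambda$ for all small starting errors whose normalized terminal value stays away from a closed null cone. Consequently, no order above $\lambda$ holds uniformly over bang-singular-bang problems with shrinking last arc. On the above bang-singular class, changing one boundary condition makes the inexact method quadratically convergent.

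*2020 Mathematics Subject Classification.* 49M15, 49K15.

*Key words and phrases.* Singular control, Josephy–Newton method, Goh transformation, order of convergence.

## 1. Introduction

In control-affine problems with a bounded scalar control, the maximum principle determines the control only where the switching function is nonzero. On singular arcs, where this function vanishes, the second variation is not coercive with respect to the control. After Goh's transformation [9], it can still be coercive with respect to the primitive $y$ of the control variation and its terminal value $b$; see [2].

The usual theorems on quadratic convergence of Newton and SQP methods, from [1] to the recent papers [4, 8], need coercivity in the control and do not apply here. Shooting converges quadratically under coercivity in $(y,b)$, but it takes the sequence of arcs as input [3]. Building on her stability analysis [6], Felgenhauer [7] introduced a Josephy–Newton method that treats the switching function as the solution of a differential equation, together with an inexact variant. For bang-singular-bang controls and a constant control field, she proved an error recursion with exponent 3/2 [7, Theorem 3.6 and (3.25)]. She left the extension to general control fields open.

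Coercivity in $b$ enters both parts of [7], the convergence proof and the boundary inequality of the optimality test. In the test problem of that paper, this coercivity and the last bang arc are produced by a small parameter. When the parameter is zero, the singular arc reaches the final time and the cost is constant along the control field. Optimality conditions for extremals ending with a singular arc are studied in [12], but we know of no convergence order for the above iterations without coercivity in $b$.

We therefore ask: (i) what is the order in this limiting situation, and (ii) can the exponent 3/2 be extended to general control fields with constants independent of the last bang arc?

Section 2 states the assumptions. In Section 3 we prove that the errors of both methods from [7], and of SQP, satisfy
$$e_{j+1}\le c\,e_{j-1}\,e_j^{1/2}.$$
This gives R-order at least $\lambda$, the positive root of $\lambda^2=\lambda/2+1$ (Theorem 3.4). The reason is that linearization leaves a defect of size $e_{j-1}^2$ in the transversality condition. The next switching function then has a terminal value of size $e_{j-1}^2e_j$, which creates a spurious bang arc whose length is the square root of that value. Prescribing the terminal value zero makes the inexact method quadratically convergent (Corollary 3.5).

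Section 4 contains the main result, a matching lower bound for every problem in the class with $C^3$ cost and a nonzero constant $\kappa$, from starting errors in generic directions (Theorem 4.2). It answers (ii) negatively (Corollary 4.5). This answer concerns uniformity; we make no claim about the asymptotic order for a fixed bang-singular-bang problem. Finally, we show that the order $\lambda$ occurs in the test problem of [7] with parameter zero, written in moving coordinates with the distance as cost.

**Notations.** The norm of $L_q$ is $\|\cdot\|_q$, the scalar product of $L_2$ is $(\cdot,\cdot)$, and $W^1_q$ is the Sobolev space. Primes denote derivatives with respect to the space variables, and $[f,g]=g'f-f'g$. We put $\operatorname{Sign}\sigma=\{\operatorname{sign}\sigma\}$ for $\sigma\ne0$ and $\operatorname{Sign}0=[-1,1]$. Unless stated otherwise, generic constants $c$ and the constants in $O(\cdot)$ depend only on the problem and the reference extremal. For functions, $O(\cdot)$ refers to the $L_\infty$ norm. The symbol $\asymp$ denotes two-sided bounds with positive constants.

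## 2. The problem class. Assumptions

Consider the problem

$$\text{(CP)}\qquad \text{minimize } k(x(T))\quad\text{subject to}\quad \dot x=f(x)+u\,g(x),\quad x(0)=a,\quad |u|\le1 .$$

For $X=(x,p)\in\mathbb R^{2n}$ put
$$F(X)=(f,\,-f'^{\top}p),\qquad G(X)=(g,\,-g'^{\top}p),\qquad s(X)=p^\top g,\qquad h(X)=p^\top[f,g].$$
Then $s'F=h$ and $s'G=0$. In the form used in [7], the maximum principle reads

$$\text{(VI)}\qquad
\begin{aligned}
&\dot X=F(X)+uG(X),\qquad x(0)=a,\qquad p(T)=-\nabla k(x(T)),\\
&\dot\sigma=h(X),\qquad \sigma(T)=s(X(T)),\qquad u\in\operatorname{Sign}\sigma .
\end{aligned}$$

We fix a solution $(X^*,u^*,\sigma^*)$ and assume the following.

**(A0)** *The functions $f,g,k$ have locally Lipschitz second derivatives.*

**(A1)** (strict bang-singular structure) *There are $t_1\in(0,T)$, $u_1\in\{-1,1\}$ and $m>0$ such that $u^*=u_1$ and $\sigma^*\ne0$ on $[0,t_1)$, and $|u^*|\le1-m$ on $(t_1,T]$.*

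**(A2)** (invariant cost) *The identity $k'(x)g(x)=0$ holds near $x^*(T)$.*

By (A1), $\sigma^*(T)=0$, so $k'g$ always vanishes at the point $x^*(T)$. Condition (A2) holds, for example, for Lagrange problems whose integrand does not contain $u$. It also holds when $g$ generates rotations and $k$ depends only on $|x|$.

Put $G^*=G(X^*)$ and $\mathcal A=(F'+u^*G')(X^*)$. Along the extremal define
$$A=f'+u^*g',\qquad C=\nabla^2_{xx}\big(p^{*\top}(f+u^*g)\big),\qquad B_1=-[f,g],\qquad M=-p^{*\top}[f,g]',\qquad R=-h'G .$$
At the point $x^*(T)$ put $K=k''$, $B=g$ and $\Gamma=g'$. Direct calculation gives
$$\mathcal A(\zeta,\eta)=(A\zeta,\,-C\zeta-A^\top\eta),\qquad \mathcal AG^*-\dot G^*=(B_1,-M^\top).$$
Differentiating (A2) yields
$$k''g=-g'^\top\nabla k\ \text{ near }x^*(T),\qquad\text{hence}\qquad G^*(T)=(B,-KB). \tag{2.1}$$

For $y\in L_2$, let $(\zeta,\eta)$ solve the triangular system
$$\tfrac{d}{dt}(\zeta,\eta)=\mathcal A(\zeta,\eta)+(B_1,-M^\top)\,y,\qquad \zeta(0)=0,\qquad \eta(T)=-K\zeta(T), \tag{2.2}$$
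and put
$$\Omega(y)=\frac12\zeta(T)^\top K\zeta(T)-\frac12\int_0^T\big(\zeta^\top C\zeta+2yM\zeta+Ry^2\big)\,dt .$$
The transformed second variation in [7, (2.13)] is
$$\Omega(y)+b\,\zeta(T)^\top W_1+\tfrac12V_1b^2,\qquad W_1=KB-\Gamma^\top p^*(T),\qquad V_1=B^\top W_1. \tag{2.3}$$
By (2.1), $W_1=0$ and $V_1=0$. The form does not depend on $b$, so the appropriate second-order condition is the following.

**(A3)** *$\Omega(y)\ge m\|y\|_2^2$ for all $y\in L_2$ vanishing on $[0,t_1]$.*

Assumptions (A0)–(A3) are in force from now on. Define $\Lambda y=h'(X^*)(\zeta,\eta)=-M\zeta-B_1^\top\eta$. Gronwall's inequality and integration of $\frac d{dt}(\eta^\top\zeta)$ give
$$\|(\zeta,\eta)\|_\infty+\|\Lambda y\|_\infty\le c\|y\|_1,\qquad 2\Omega(y)=(\Lambda y-Ry,\,y). \tag{2.4}$$

**Lemma 2.1.** *There is $t_0\in(0,t_1)$ such that $R\le-m$ on $[t_0,T]$, and $\Omega(y)\ge\frac m4\|y\|_2^2$ for all $y$ vanishing on $[0,t_0]$. Moreover, $u^*$ is Lipschitz continuous on $(t_1,T]$.*

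*Proof.* The function $R$ is Lipschitz. Testing (A3) with indicator functions of short intervals and using (2.4), we get $R\le-2m$ on $[t_1,T]$. Hence $R\le -m$ on $[t_0,T]$ if $t_0$ is close to $t_1$. Splitting $y$ into its parts on $[t_0,t_1]$ and $[t_1,T]$, we obtain from (2.4)
$$2\Omega(y)\ge\big(m-c\sqrt{t_1-t_0}\,\big)\|y\|_2^2 ,$$
which gives the second claim. On $(t_1,T]$ we have $\sigma^*=0$ and thus $h(X^*)=0$. Differentiation gives $u^*=(h'F)(X^*)/R$, which is Lipschitz. □

## 3. The Newton iterations

### 3.1. The subproblems

An iterate is a pair $w=(X,u)$ with $X\in W^1_\infty$ and $|u|\le1$. Its defects are
$$D=F(X)+uG(X)-\dot X,\qquad \tau=p(T)+\nabla k(x(T)).$$
For the next iterate $w^+$, write $Z=X^+-X$, $z=x^+-x$ and $y(t)=\int_0^t(u^+-u)$. We consider the subproblem

$$\dot X^+=F(X)+u^+G(X)+(F'+uG')(X)Z-\theta_1\,y\,G'(X)D, \tag{3.1}$$
$$x^+(0)=a,\qquad p^+(T)=-\nabla k(x(T))-k''(x(T))z(T), \tag{3.2}$$
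$$\dot\sigma^+=h(X)+h'(X)Z-\theta_2\,s''(X)[D,Z], \tag{3.3}$$
$$\sigma^+(T)=s(X(T))+s'(X(T))Z(T), \tag{3.4}$$
$$u^+\in\operatorname{Sign}\sigma^+ . \tag{3.5}$$

Three choices of $(\theta_1,\theta_2)$ are admitted.

- The choice $(0,0)$ is the **exact Josephy–Newton method** for (VI), called $(\mathrm{LVI}^j)$ in [7].
- The choice $(1,0)$ is the **inexact method** $(\mathrm{LVI}^j_G)$. Indeed, for $\Xi=Z-yG(X)$, equations (3.9) and (3.10) of [7] read $\dot\Xi=(F'+uG')\Xi+y(F'G-G'F)+D$, which is (3.1). The other equations agree with those of the exact method.
- The choice $(0,1)$ is the **SQP (Lagrange–Newton) method**. It imposes $\sigma^+=s(X)+s'(X)Z$ on all of $[0,T]$. Differentiating this relation and using $s'F=h$, $s'G=0$ gives (3.3).

A solution of (3.1)–(3.5) is called a *local step* if $u^+=u_1$ on $[0,t_0]$. This includes every solution with $\sigma^+$ uniformly close to $\sigma^*$, and it corresponds to the localization in [7, Section 3.1]. We do not need uniqueness, since all estimates hold for every local step.

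Put $E=X-X^*$ and $Y(t)=\int_0^t(u-u^*)$, and define
$$e=\|E\|_\infty+\|Y\|_\infty,\qquad \delta=\|D\|_\infty,\qquad r=\big(e+(1-\theta_1)\delta\big)\,e .$$
Quantities belonging to $w^+$ or $w^j$ are marked accordingly. Note that $|\tau|\le ce$, $Z=E^+-E$ and $y=Y^+-Y$. In this subsection we assume $e+\delta\le\epsilon_0$, with $\epsilon_0$ sufficiently small.

For a given $u^+$, equations (3.1)–(3.4) are linear and triangular. They determine $x^+$, $p^+$ and $\sigma^+$ in turn. The first two lemmas hold for every $u^+$ with $|u^+|\le1$.

**Lemma 3.1.** *With all functions evaluated at $t=T$,*
$$S:=\sigma^+(T)=\tau^\top g'(x)\,z,\qquad \tau^+=\nabla k(x+z)-\nabla k(x)-k''(x)z. \tag{3.6}$$

*Proof.* By (3.4) and (3.2), $S=-(\nabla k+k''z)^\top g+p^\top g'z$. Now apply (A2) and (2.1). The second formula restates (3.2). □

**Lemma 3.2.** *Let $\rho=\big(e+(1-\theta_1)\delta\big)(e+e^+)$ and $\Delta=\sigma^+-\sigma^*$. Then*
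$$E^+=G^*Y^++O(\rho+\|Y^+\|_2),\qquad \dot\Delta=-RY^++\Lambda Y^++O(\rho). \tag{3.7}$$

*Proof.* No smallness of $e^+$ is used. Every map $\Phi$ with locally Lipschitz derivative satisfies
$$\Phi(X)+\Phi'(X)Z-\Phi(X^*)=\Phi'(X^*)E^++O\big(e(e+e^+)\big). \tag{3.8}$$
Insert $u=u^*+\dot Y$ and $u^+=u^*+\dot Y^+$ into (3.1). Since $|\dot Y|,|\dot Y^+|\le2$, we obtain
$$\dot E^+=\mathcal AE^++G^*\dot Y^++G'(X^*)\big(\dot yE+\dot YE^+-\theta_1yD\big)+O(\rho). \tag{3.9}$$
In particular, $\dot E^+-G^*\dot Y^+=O(e+e^+)$. The definition of $D$ gives $\dot E-G^*\dot Y=-D+O(e)$.

Now put
$$\Pi=yE+YE^+-\big(YY^+-\tfrac12Y^2\big)G^* .$$
Then $\Pi(0)=0$, $\Pi=O(\rho)$, and
$$\begin{aligned}\dot\Pi&=\dot yE+\dot YE^++y(\dot E-G^*\dot Y)+Y(\dot E^+-G^*\dot Y^+)+O(\rho)\\&=\dot yE+\dot YE^+-yD+O(\rho).\end{aligned}$$
Since $(1-\theta_1)yD=O(\rho)$, the bracket in (3.9) equals $\dot\Pi+O(\rho)$.

The matrix $G'(X^*)$ is Lipschitz in $t$. Therefore
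$$E^+-G^*Y^+-G'(X^*)\Pi$$
satisfies the differential equation in (2.2), with input $Y^+$, up to $O(\rho)$. It satisfies the initial condition exactly. By (3.2), (3.8) and (2.1), it satisfies the terminal condition up to $O(\rho)$. Hence it differs from the solution of (2.2) by $O(\rho)$.

The first assertion now follows from (2.4). For the second, (3.3) and (3.8) give $\dot\Delta=h'(X^*)E^++O(\rho)$, because $\theta_2\le1-\theta_1$. □

The next lemma describes the response of the subproblem to the terminal value $S$. Define
$$\chi(S)=\operatorname{sign}(S)\left(\frac{2\,(|S|-u^*(T)S)}{|R(T)|}\right)^{1/2}.$$
This is an increasing homeomorphism of $\mathbb R$, positively homogeneous of degree 1/2, with $|\chi(S)|\asymp|S|^{1/2}$. Let $\ell$ be the length of the largest interval ending at $T$ on which $\sigma^+\ne0$, with $\ell=0$ if $S=0$. On this interval a local step has $u^+=\operatorname{sign}S$.

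**Lemma 3.3.** *A local step exists. Every local step satisfies*
$$e^+\le c\big(r+|S|^{1/2}\big),\qquad |S|\le c|\tau|e,\qquad e^++\delta^+\le ce,\qquad|\tau^+|\le ce^2, \tag{3.10}$$
*and*
$$\begin{aligned}x^+(T)-x^*(T)&=\chi(S)B+O\big(r+|S|^{3/4}\big),\\ \big(1-u^*(T)\operatorname{sign}S\big)\,\ell&=|\chi(S)|+O\big(r+|S|^{3/4}\big).\end{aligned} \tag{3.11}$$

*Proof.* *Step 1: a fixed point.* Let $\mathcal U$ be the set of controls with $|u^+|\le1$ and $u^+=u_1$ on $[0,t_0]$. It is convex and weakly compact in $L_2$. The map $u^+\mapsto\sigma^+$ is affine and continuous from $L_2$ to $W^1_2$, so it turns weak convergence into uniform convergence. Thus the multifunction
$$u^+\mapsto\operatorname*{argmax}_{v\in\mathcal U}\,(\sigma^+,v)$$
has nonempty convex values and a weakly closed graph. Such a multifunction on a weakly compact convex set has a fixed point [5]. The fixed points are the elements of $\mathcal U$ satisfying (3.5) on $[t_0,T]$, and they include all local steps. We estimate an arbitrary fixed point.

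*Step 2: the $L_2$ estimate.* Monotonicity of $\operatorname{Sign}$ gives $\Delta\dot Y^+\ge0$ almost everywhere. Since $\Delta(T)=S$, integration by parts yields $(\dot\Delta,Y^+)\le SY^+(T)$. By (3.7), (2.4) and Lemma 2.1,
$$\tfrac m2\|Y^+\|_2^2\le|S|e^++c\rho\|Y^+\|_2 .$$
Put $\mu=c_1\big(\rho+(|S|e^+)^{1/2}\big)$. If the constant $c_1$ is large enough, (3.7) implies
$$\|E^+-G^*Y^+\|_\infty\le\mu,\qquad\|\dot\Delta+RY^+\|_\infty\le m\mu. \tag{3.12}$$

*Step 3: the uniform estimate.* We use Stampacchia's truncation method; cf. [10]. Let $\phi=\operatorname{sign}(Y^+)\max\{|Y^+|-\mu,0\}$. Then $\phi=0$ on $[0,t_0]$, $|\dot\phi|\le2$ and $\Delta\dot\phi\ge0$. By (3.12) and Lemma 2.1, $\dot\Delta\phi\ge m\phi^2$. Hence
$$m\int_0^t\phi^2\le\Delta(t)\phi(t)\qquad\text{for all }t\in[0,T]. \tag{3.13}$$
Also $\|\phi\|_\infty^3\le3\int_0^T\phi^2|\dot\phi|\le6\|\phi\|_2^2$. Taking $t=T$ in (3.13) gives $\|\phi\|_\infty^2\le6|S|/m$, so $e^+\le c(\mu+|S|^{1/2})$.

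We have $\rho\le r+\epsilon_0e^+$. For small $\epsilon_0$, Young's inequality therefore gives
$$e^+\le c\big(r+|S|+|S|^{1/2}\big).$$
By (3.6), $|S|\le c|\tau|(e+e^+)\le ce(e+e^+)$. Absorbing $e^+$ once more, we get $e^+\le ce$. The first two estimates in (3.10) follow. The bounds for $\delta^+$ and $\tau^+$ follow from (3.1) and (3.6). We also obtain
$$\rho\le cr,\qquad \mu\le c\big(r+|S|^{3/4}\big),\qquad\|\Delta\|_\infty\le ce .$$
Since $\sigma^*$ is bounded away from zero on $[0,t_0]$, the last bound shows that (3.5) holds there too. Thus every fixed point is a local step.

*Step 4: the terminal arc.* If $S=0$, then (3.13) gives $\phi=0$, and (3.11) follows from (3.12). Let $S>0$; the case $S<0$ is symmetric.

Put $\bar t=T-\ell$. For $t>\max\{\bar t,t_1\}$ we have $\dot Y^+=1-u^*\ge m$. As $\|Y^+\|_\infty\le e^+$ is small, it follows that $\bar t>t_1$ and $\ell\le2e^+/m$. Hence $\Delta(\bar t)=0$, and (3.13) gives $|Y^+(\bar t)|\le\mu$.

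Put $\gamma=1-u^*(T)$. Since $u^*$ and $R$ are Lipschitz on $[\bar t,T]$, we have on this interval
$$Y^+(t)=\gamma(t-\bar t)+O(\mu+\ell^2),\qquad\dot\sigma^+(t)=|R(T)|\gamma(t-\bar t)+O(\mu+\ell^2).$$
Integration gives $S=\frac12|R(T)|\gamma\ell^2+\ell\,O(\mu+\ell^2)$, that is,
$$\chi(S)^2-(\gamma\ell)^2=\ell\,O(\mu+\ell^2).$$
Dividing by $\chi(S)+\gamma\ell\ge m\ell$, we find that $\gamma\ell$, and hence $Y^+(T)$, equals $\chi(S)+O(\mu+\ell^2)$. Finally, $\ell^2\le c(r^2+|S|)$. Together with (3.12), this proves (3.11). □

### 3.2. Convergence properties

**Theorem 3.4.** *Assume* (A0)–(A3) *and let $\lambda=(1+\sqrt{17})/4$. For each of the three methods there are $\epsilon_1>0$ and $c_0\ge1$, with $c_0^3\epsilon_1<1$, such that the following holds. If $e_0+\delta_0\le\epsilon_1$, then local steps can be continued indefinitely, and every resulting sequence satisfies*
$$e_{j+1}\le c_0\,e_{j-1}e_j^{1/2},\qquad c_0^2e_j\le(c_0^3e_0)^{\lambda^{j-1}}\qquad(j\ge1). \tag{3.14}$$

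*Proof.* As long as Lemma 3.3 applies, (3.10) gives, for $j\ge1$,
$$e_j+\delta_j\le c_0e_{j-1},\qquad r_j\le c_0e_{j-1}e_j,\qquad|S_{j+1}|\le ce_{j-1}^2e_j . \tag{3.15}$$
This proves the first inequality in (3.14), after enlarging $c_0$.

The numbers $a_j=c_0^2e_j$ then satisfy $a_{j+1}\le a_{j-1}a_j^{1/2}$. The second inequality holds for $j=0,1$. It follows for all $j$ by induction, because $\lambda^{j-2}+\frac12\lambda^{j-1}=\lambda^j$. In particular $e_{j+1}+\delta_{j+1}\le c_0^2e_0$, so Lemma 3.3 remains applicable if $c_0^2\epsilon_1\le\epsilon_0$. □

By (A2), the condition $\sigma(T)=s(X(T))$ in (VI) can be replaced by $\sigma(T)=0$ without changing the solutions near the reference extremal. The two conditions have different linearizations.

**Corollary 3.5.** *Assume* (A0)–(A3) *and let $e_0+\delta_0$ be sufficiently small. If* (3.4) *is replaced by $\sigma^+(T)=0$, then local steps of the inexact method exist and satisfy $e_{j+1}\le ce_j^2$. For the unmodified inexact method, the same estimate holds for $j\ge1$ if $g$ is constant or $k$ is a polynomial of degree at most two.*

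*Proof.* The preceding estimates use (3.4) only through the bound $|S|\le c|\tau|(e+e^+)$, so they remain valid for $S=0$. In the two special cases, (3.6) gives $S_{j+1}=0$ for $j\ge1$. Now apply (3.10) with $r_j=e_j^2$. □

## 4. Lower bounds

### 4.1. The exact order

Suppose that $k$ is $C^3$ near $x^*(T)$, and define
$$Q(z)=\tfrac12k'''(x^*(T))[z,z,\Gamma B],\qquad\kappa=Q(B).$$
The exceptional starting directions form the set $N$ of all $(\xi,\pi)\in\mathbb R^{2n}$ for which some $\beta\in\mathbb R$ satisfies
$$\beta=\chi\big((\pi+K\xi)^\top\Gamma(\beta B-\xi)\big)\qquad\text{and}\qquad\beta\,Q(\beta B-\xi)=0. \tag{4.1}$$

**Lemma 4.1.** *If $\kappa\ne0$, then $N$ is a closed cone of Lebesgue measure zero.*

*Proof.* The equations are invariant under positive scaling of $(\xi,\pi,\beta)$. The first one implies $|\beta|\le c|(\xi,\pi)|$, so $N$ is closed.

Since $\kappa\neq0$, we have $\Gamma\ne0$, and $\Gamma\xi\ne0$ for almost every $\xi$. Fix such a $\xi$. The second equation is a cubic in $\beta$ with leading coefficient $\kappa$, so it has at most three roots. For each root, the first equation reads
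$$(\pi+K\xi)^\top\Gamma(\beta B-\xi)=\chi^{-1}(\beta).$$
If $\Gamma(\beta B-\xi)\ne0$, it confines $\pi$ to a hyperplane. Otherwise $\beta\ne0$, and there is no solution. Fubini's theorem completes the proof. □

**Theorem 4.2.** *Assume* (A0)–(A3)*, let $k$ be $C^3$ near $x^*(T)$, and let $\kappa\ne0$. For every compact set $\mathcal E\subset\mathbb R^{2n}\setminus N$ there is $\epsilon_2\in(0,\epsilon_1]$ with the following property. Suppose that*
$$e_0>0,\qquad e_0+\delta_0\le\epsilon_2,\qquad E^0(T)/e_0\in\mathcal E. \tag{4.2}$$
*Then, for each of the three methods and every sequence of local steps:*

(i) *every control $u^j$, $j\ge1$, ends with a bang arc of length $\ell_j\asymp|x^j(T)-x^*(T)|\asymp e_j>0$;*

(ii) *$e_{j+1}\asymp e_{j-1}e_j^{1/2}$ for $j\ge1$;*

(iii) *the order of convergence is exactly $\lambda$:*
$$0<\liminf_{j\to\infty}\frac{e_{j+1}}{e_j^{\lambda}}\le\limsup_{j\to\infty}\frac{e_{j+1}}{e_j^{\lambda}}<\infty .$$

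*The constants in* (i) *and* (ii) *may depend on $\mathcal E$.*

For instance, for almost every $v\in\mathbb R^{2n}$, the theorem applies to $X^0=X^*+\epsilon v$, $u^0=u^*$ for all small $\epsilon>0$.

*Proof.* Write $\xi_j=x^j(T)-x^*(T)$ and, for $j\ge1$, $\beta_j=\chi(S_j)$. By Lemma 3.3,
$$\xi_j=\beta_jB+O\big(r_{j-1}+|\beta_j|^{3/2}\big),\qquad|\xi_j|\le e_j\le c\big(r_{j-1}+|\beta_j|\big). \tag{4.3}$$
Note that $B\ne0$, because $\kappa\ne0$.

*Step 1: the first iterate.* We claim that there is $\nu_0>0$ such that, for small $\epsilon_2$,
$$|\beta_1|\ge\nu_0e_0,\qquad|Q(\xi_1-\xi_0)|\ge\nu_0e_0^2. \tag{4.4}$$
Otherwise there is a sequence of starting points as in (4.2), with $e_0+\delta_0\to0$, and of first steps, along which $\beta_1/e_0$ or $Q(\xi_1-\xi_0)/e_0^2$ tends to zero. By (3.10), $\beta_1/e_0$ is bounded. We may thus assume that $E^0(T)/e_0\to(\xi,\pi)\in\mathcal E$ and $\beta_1/e_0\to\beta$.

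Then $\tau_0/e_0\to\pi+K\xi$, and $\xi_1/e_0\to\beta B$ by (4.3). By (3.6),
$$S_1/e_0^2\to(\pi+K\xi)^\top\Gamma(\beta B-\xi).$$
Both equations (4.1) follow. This contradicts $\mathcal E\cap N=\emptyset$.

*Step 2: induction.* We show that, for a suitable $\nu>0$ and small $\epsilon_2$,
$$|\beta_{j+1}|\ge\nu\,e_{j-1}e_j^{1/2}\qquad(j\ge1). \tag{4.5}$$
Below, $o(1)$ denotes quantities that, for fixed $\nu$, tend to zero with $\epsilon_2$, uniformly in the index and the sequence. By (3.14), $e_i=o(1)$.

Let $j\ge1$, and suppose that (4.5) holds for all smaller indices. Then
$$r_{i-1}=o(1)\,|\beta_i|\qquad(1\le i\le j).$$
For $i=1$ this follows from $r_0\le\epsilon_2e_0$ and (4.4). For $i\ge2$, (3.15) and the induction hypothesis give $r_{i-1}\le c_0\nu^{-1}e_{i-1}^{1/2}|\beta_i|$. Hence (4.3) and (3.11) imply
$$\xi_i=\beta_i\big(B+o(1)\big),\qquad e_i\asymp|\beta_i|\asymp\ell_i\qquad(1\le i\le j), \tag{4.6}$$
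with constants independent of $\nu$.

Moreover, $e_{i-1}^2\le r_{i-1}=o(1)e_i$. By (3.14), this yields $e_{i+1}=o(1)e_i$. Therefore
$$\xi_{i+1}-\xi_i=-\beta_i\big(B+o(1)\big)\qquad(1\le i\le j). \tag{4.7}$$

Taylor's formula and (3.6) give
$$\tau_j=\tfrac12k'''(x^*(T))[\xi_j-\xi_{j-1},\,\xi_j-\xi_{j-1},\,\cdot\,]+o(1)e_{j-1}^2 .$$
Insert this and (4.7), with $i=j$, into the formula for $S_{j+1}$ in (3.6). We obtain
$$S_{j+1}=-\beta_j\big(Q(\xi_j-\xi_{j-1})+o(1)e_{j-1}^2\big).$$
For $j=1$, the modulus of the bracket is at least $\frac12\nu_0e_0^2$, by (4.4). For $j\ge2$, (4.7) with $i=j-1$ gives
$$S_{j+1}=-\big(\kappa+o(1)\big)\,\beta_{j-1}^2\,\beta_j. \tag{4.8}$$
In both cases, (4.6) yields $|\beta_{j+1}|\ge\nu_1e_{j-1}e_j^{1/2}$. Here $\nu_1>0$ depends on the data and on $\nu_0$, but not on $\nu$ or $j$. Choosing $\nu=\nu_1$, and then $\epsilon_2$, closes the induction. Assertions (i) and (ii) follow from (4.5), (4.6) and (3.14).

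*Step 3: the order.* We argue as for the secant method; cf. [11]. By (ii), the numbers $L_j=-\log e_j$ satisfy $L_{j+1}=\frac12L_j+L_{j-1}+O(1)$. Since $\lambda-\frac12=1/\lambda$,
$$L_{j+1}-\lambda L_j=-\lambda^{-1}(L_j-\lambda L_{j-1})+O(1).$$
As $\lambda>1$, the sequence $L_{j+1}-\lambda L_j$ is bounded. This is (iii). □

**Remark 4.3.** The error in [7, Theorem 3.6] consists of the $L_2$ norm and the boundary values of $E^j$. By (i), it is comparable to $e_j$, so it also has order $\lambda<3/2$. The controls converge no faster, since $\|u^j-u^*\|_1\ge m\ell_j$.

The cone $N$ contains the directions with $\pi+K\xi=0$, which preserve transversality to first order. The theorem says nothing about such starting directions, although it applies from any later iterate that satisfies (4.2).

### 4.2. Problems with a short last bang arc

We now return to the setting of [7]. Its structural hypothesis (H1) requires three arcs of types bang, singular and bang. The switching function must be nonzero off the closed singular arc, and the singular control must stay away from $\pm1$. Its hypothesis (H2) requires the form (2.3) to be coercive in $(y,b)$ on the subspace where $y=0$ on the first arc and $y=b$ on the last.

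For small $\alpha>0$, let $u_\alpha=u^*$ on $[0,T-\alpha]$ and $u_\alpha=1$ on $(T-\alpha,T]$. Let $X_\alpha$ solve $\dot X=F(X)+u_\alpha G(X)$ with $X_\alpha(0)=X^*(0)$. Put
$$\tau_\alpha=p_\alpha(T)+\nabla k(x_\alpha(T)),$$
and let $(\mathrm{CP}_\alpha)$ be the problem with terminal cost $k(x)-\tau_\alpha^\top x$.

**Lemma 4.4.** *We have $\tau_\alpha=O(\alpha^2)$. For small $\alpha$, the pair $(X_\alpha,u_\alpha)$ is an extremal of $(\mathrm{CP}_\alpha)$ satisfying* (H1) *and* (H2)*. On the subspace in* (H2)*, its second variation is at least $\frac m4(\|y\|_2^2+\alpha b^2)$.*

*Proof.* Integration over the last arc gives
$$X_\alpha(T)-X^*(T)=\alpha\big(1-u^*(T)\big)G^*(T)+O(\alpha^2).$$
Thus $\tau_\alpha=O(\alpha^2)$ by (2.1). Transversality holds by construction.

The function $\sigma_\alpha=s(X_\alpha)$ equals $\sigma^*$ up to $T-\alpha$, where it vanishes together with its derivative. Afterwards,
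$$\ddot\sigma_\alpha=\big(h'(F+G)\big)(X_\alpha)=|R(T)|\big(1-u^*(T)\big)+O(\alpha)>0 .$$
This proves extremality and (H1).

The coefficients $A,C$ change by $O(\alpha)$ in $L_1$, and $B_1,M,R,K$ change by $O(\alpha)$ uniformly. Hence $\Omega(y)$ changes by $O(\alpha)\|y\|_2^2$. By (2.1), the new vector $W_1$ is $-g'(x_\alpha(T))^\top\tau_\alpha$, so $W_1$ and $V_1$ are $O(\alpha^2)$. On the subspace in (H2) we have $\alpha b^2\le\|y\|_2^2$. The boundary terms in (2.3) are therefore also $O(\alpha)\|y\|_2^2$. For small $\alpha$, the whole form is at least $\frac m2\|y\|_2^2$, and the claim follows. □

In this family, the smoothness of the data, the distance of the singular control from the bounds, and the coercivity in $y$ are all uniform. The length of the last arc and the coefficient of $b^2$ tend to zero.

**Corollary 4.5.** *Under the assumptions of Theorem 4.2, fix one of the three methods and a starting point $w^0$ satisfying* (4.2)*. Let $\bar\lambda>\lambda$, $\bar c>0$ and $q\in(0,1)$. For all sufficiently small $\alpha$, no sequence of local steps for $(\mathrm{CP}_\alpha)$ starting at $w^0$ satisfies*
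$$|x^j(T)-x_\alpha(T)|\le\bar c\,q^{\bar\lambda^j}\qquad\text{for all }j .$$

*Proof.* Suppose that such sequences exist for a sequence of values $\alpha\to0$. The subproblems differ from (3.1)–(3.5) only by the additional term $\tau_\alpha$ in (3.2). By induction, for each fixed $j\ge1$, the functions $X^j$ and $\sigma^j$ are bounded in $W^1_\infty$ uniformly in $\alpha$. Along a diagonal subsequence they converge uniformly, while their derivatives and the controls converge weakly\*.

Each product in (3.1)–(3.4) contains at most one factor that converges only weakly. Condition (3.5) is equivalent to $(\sigma^+,u^+)=\|\sigma^+\|_1$. Hence the limit is a sequence of local steps for (CP), starting at $w^0$, with $|\xi_j|\le\bar c\,q^{\bar\lambda^j}$. But Theorem 4.2 gives $-\log|\xi_j|=O(\lambda^j)$ along this sequence, a contradiction. □

The point $w^0$ can be chosen arbitrarily close to the limit $(X^*,u^*)$ of the extremals $(X_\alpha,u_\alpha)$. Thus no extension of [7, Theorem 3.6] to general $g$, with order 3/2 or any other order above $\lambda$, can have a convergence radius and constants that are uniform over this family.

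### 4.3. Test examples

**A vehicle problem.** With its perturbation parameter set to zero, the example in [7, Section 4.2] describes a vehicle of unit speed with position $(\hat x_1,\hat x_2)$, heading $\hat x_3$ and turning rate $u$. It is to end as close to the origin as possible. Seen from the vehicle, the origin has coordinates
$$x_1=-\hat x_1\cos\hat x_3-\hat x_2\sin\hat x_3,\qquad x_2=\hat x_1\sin\hat x_3-\hat x_2\cos\hat x_3 .$$
With the data of [7] and the distance as cost, the problem becomes
$$\min|x(T)|,\qquad\dot x_1=-1+ux_2,\quad\dot x_2=-ux_1,\quad x(0)=(0,3),\quad|u|\le1,\quad T=3.2 .$$
We smooth the cost near $x=0$, which does not affect the local analysis.

Let $t_1=2\pi/3$ and $d=\sqrt3+t_1-T\approx0.626$. An extremal is given on $[0,t_1]$ by
$$u^*=1,\quad x^*=(2\sin t,\,1+2\cos t),\quad p^*=\big(-\cos(t-t_1),\,\sin(t-t_1)\big),\quad\sigma^*=1-\cos(t-t_1),$$
and on $(t_1,T]$ by
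$$u^*=0,\quad x^*=(d+T-t,\,0),\quad p^*=(-1,0),\quad\sigma^*=0 .$$
Conditions (A0)–(A2) are evident. On the singular arc, $A$, $C$ and $M$ vanish, $R=-1$ and $B_1=(0,-1)$. Since $K=\operatorname{diag}(0,1/d)$, we have for $y$ vanishing on $[0,t_1]$
$$2\Omega(y)=\|y\|_2^2+\frac1d\Big(\int_{t_1}^Ty\,dt\Big)^2 .$$
Thus (A3) holds. Further,
$$B=(0,-d),\qquad\Gamma B=(-d,0),\qquad Q(z)=\frac{z_2^2}{2d},\qquad\kappa=\frac d2 .$$

For $\xi=(1,0)$ and $\pi=(0,1)$, the first equation in (4.1) gives $\beta=\sqrt2$, and the second fails. Hence Theorem 4.2 applies to
$$x^0=x^*+(\epsilon,0),\qquad p^0=p^*+(0,\epsilon),\qquad u^0=u^*$$
for all small $\epsilon>0$. All three methods converge with order exactly $(1+\sqrt{17})/4$. Every iterate after the initial one ends with a spurious turn at maximal rate. By (4.8), these turns alternate between left and right from the second iterate on.

If the cost is replaced by $\frac12|x(T)|^2$, the pair $(x^*,u^*)$ is unchanged and (A0)–(A3) still hold. By Corollary 3.5, the inexact method then converges quadratically. Minimizing the distance instead of its square thus lowers the order from at least 2 to about 1.28.

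**The role of (A2).** Theorem 3.4 fails if (A2) is weakened to $W_1=0$, even for constant $g$. Take
$$\dot x_1=u,\qquad\dot x_2=\tfrac12x_1^2,\qquad x(0)=(-\tfrac12,0),\qquad T=1,\qquad k=x_2+\tfrac1{18}x_1^3 .$$
Let $u^*=1$ on $[0,\frac12]$ and $u^*=0$ afterwards. Then (A0), (A1) and (A3) hold, and $W_1=0$.

Consider an iterate with $p_2\equiv-1$ and small $b=x_1(1)>0$. For all three methods, the subproblem gives $p_2^+\equiv-1$ and reduces to
$$\dot x_1^+=u^+\in\operatorname{Sign}\sigma^+,\qquad x_1^+(0)=-\tfrac12,\qquad\dot\sigma^+=x_1^+,\qquad\sigma^+(1)=\tfrac16b^2-\tfrac13b\,x_1^+(1).$$
This is the optimality system of a strictly convex problem. Its solution is $u^+=1$ on $(1-b/3,1]$ and $u^+=u^*$ elsewhere, since $\frac12(b/3)^2=\frac16b^2-\frac19b^2$. Hence $x_1^j(1)=3^{-j}x_1^0(1)$, and the convergence is only linear.
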